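\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Can a Linear System Be Learned Without Moments?\\ Sub-Gaussian Identification from One Trajectory via Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-time guarantees for learning a linear dynamical system from one trajectory require light-tailed noise, or else moments of order above two together with strict stability. We show that no moment is needed. Let $x_{t+1}=Ax_t+w_t$ in $\R^d$, where the powers of $A$ grow at most polynomially and the noise is i.i.d.\ and not concentrated near a hyperplane. From $T\ge\widetilde\Omega(d\log(1/\delta))$ steps we estimate $A$ in operator norm with error $\mathcal O\big(\sqrt{(d\log^2T+\log(1/\delta))/T}\big)$ and confidence $1-\delta$. Up to the logarithms in $T$, this is the optimal rate for Gaussian noise. The noise need not be symmetric or have a density, and its tail beyond one fixed quantile does not affect the bound. We also give a polynomial-time estimator. It attains the same rate for every row of $A$ after $\widetilde{\mathcal O}(d^2+d\log(1/\delta))$ steps. After a longer polynomial burn-in it attains the rate in operator norm, with the covariance of the clipped noise as the noise scale.
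\end{abstract}

\section{Introduction}

Estimating $A$ from one trajectory of $x_{t+1}=Ax_t+w_t$ is a basic problem in learning from dependent data, and the first step of model-based control. For Gaussian noise, \citet{simchowitz2018} showed that least squares is nearly optimal even if the system does not mix. Related bounds cover sub-Gaussian and sub-Weibull noise \citep{sarkar2019,faradonbeh2018}.

Much less is known for heavy tails. With independent observations, suitable estimators have Gaussian-type confidence bounds under a finite variance alone \citep{catoni2012,lugosi2019}. For linear systems, the finite-time results we know of need independent restarts \citep{kanakeri2025} or strict stability \citep{wang2023,yang2026}, and all need more than two moments. We ask whether the Gaussian rate can be attained from a single trajectory, without mixing and without moments.

The difficulty is that a large shock is more than one bad observation. It enters the state, may stay there forever, and may exceed every later signal by an arbitrary factor. The standard analysis pays the logarithm of the range of the states, which is then uncontrolled. Robust regression suggests down-weighting influential states. However, the influence of a state depends on the future of the trajectory, so such weights destroy the martingale structure of the problem.

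\paragraph{Key observation: clipping only rescales an equation.}
Write $\psi(z)=\lambda(z)z$, with $\lambda(z)=1/\max\{1,|z|\}$, for clipping to the unit ball. For suitably scaled and centered noise $\xi\in\R^q$ and every prediction error $r$, we have (Lemma~\ref{lem:ray})
\begin{equation}\label{eq:ray}
\E\,\psi(\xi-r)=-\lambda(r)\,r+e(r),\qquad |e(r)|\le\frac{\lambda(r)|r|}{4\sqrt q}.
\end{equation}
Clipping a residual thus multiplies its expected estimating equation by a positive number, up to a small relative error. Clipping the state multiplies the equation by another. Neither factor moves the root, so the weights can be chosen coarsely, and we encode them by $\mathcal O(\log T)$ affine functions. Moreover, a clipped affine function forgets large magnitudes. Its metric entropy on $T$ balls does not depend on where the balls are (Lemma~\ref{lem:cover}). After conditioning on the large shocks, we can therefore take a union bound over all possible weights at a cost nearly linear in $d$.

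\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The Gaussian rate without moments.} Theorem~\ref{thm:stat} gives the operator-norm rate above, in which the dimension and the confidence term add. It allows any initial state and marginally stable dynamics, and it gives faster rates for systems that accumulate noise.
\item \textbf{A polynomial-time estimator.} Theorem~\ref{thm:eff} analyzes a weighted Huber regression. It gives the same rate for each row of $A$, and an operator-norm bound governed by the clipped covariance.
\item \textbf{Exact removal of large shocks.} Both results use a screening step that finds exactly which shocks exceed a threshold, on most of the trajectory (Proposition~\ref{prop:screen}). This step removes all dependence on the far tail.
\end{itemize}

\paragraph{Closest work.}
\citet{yang2026} analyze least squares on one trajectory of an exponentially stable system whose noise has a moment of order $p>2$. \citet{kanakeri2025} obtain logarithmic dependence on $1/\delta$ under four moments by aggregating least-squares estimates from independent trajectories. To our knowledge, a sub-Gaussian rate from one non-mixing trajectory was not known even for noise of finite variance. Section~\ref{sec:comparison} gives a fuller comparison.

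\section{Setup and Algorithm}\label{sec:setup}

We observe $x_0,\dots,x_T\in\R^d$, where
\[
x_{t+1}=Ax_t+w_t,\qquad t\in[T]:=\{0,\dots,T-1\}.
\]
The state $x_0$ is fixed and arbitrary, and the $w_t$ are independent copies of a random vector $w$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nabla\ell$ for the linear part of an affine map $\ell$. Put $\bar x=(x,1)$ and $\clip_c(z)=c\,\psi(z/c)$. The Huber function $h$ equals $|z|^2/2$ for $|z|\le1$ and $|z|-1/2$ otherwise, so $\nabla h=\psi$. The letter $C$ denotes universal constants.

\begin{assumption}\label{as:exc}
There are an integer $k\ge1$ and numbers $\nu>0$, $\beta\in(0,1]$ such that, for all unit vectors $v$ and all $a\in\R$,
\[
\Prob\Big(\Big|\sum_{j=0}^{k-1}\ip{v}{A^jw_j}-a\Big|\ge\nu\Big)\ge\beta .
\]
\end{assumption}

Every law that is not supported on an affine hyperplane satisfies this with $k=1$ and some $\nu,\beta$. Larger $k$ allows degenerate noise that the dynamics spread out. This is our only assumption on the law of $w$. The next definition just names two of its quantiles, and all sufficiently large $R$ and $c$ qualify.

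\begin{definition}\label{def:scales}
A \emph{shock level} is a number $R>0$ with $\Prob(|w|>R)\le2^{-21}\beta/(d+k)$. Let $Q\in\R^{q\times d}$ have orthonormal rows, and put $\varepsilon=1/(80\sqrt q)$. A number $c>0$ is a \emph{clipping radius for $Q$} if $\Prob(|Qw-\mu|>\varepsilon c)\le\varepsilon$ for some $\mu\in\R^q$. For this $\mu$ we set
\[
\sigma^2:=\big\|\E\,\clip_c(Qw-\mu)\,\clip_c(Qw-\mu)^\top\big\|\le c^2 .
\]
\end{definition}

The estimators receive $\beta$, $R$, $c$ and any lower bound $\nu_0\in(0,\nu]$. For $T\ge3$ and $\delta\in(0,1/2)$, define
\begin{equation}\label{eq:E}
K:=\max_{0\le j\le T}\|A^j\|,\qquad M:=TK\Big(1+\frac{R}{\min\{\nu_0,c\}}\Big),\qquad \cE:=d\log T\log M+\log\frac1\delta .
\end{equation}
Thus $K$, $R$ and $\nu_0$ enter our bounds only through a logarithm. Throughout, $\tau:=1024\,d/(\beta T)$.

Algorithm~\ref{alg:weights} chooses weights under which no state has large leverage. Its loop is the reweighting of \citet{cohen2015}. Its last step sketches the leverage scores as in \citet{spielman2011}. The sketch is usually a device for speed, but here its purpose is to reduce the number of parameters that describe the weights from order $d^2$ to order $d\log T$.

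\begin{algorithm}[ht]
\caption{\textsc{Weights}$(I)$, for $I\subseteq[T]$ with $|I|\ge T/2$}\label{alg:weights}
\begin{algorithmic}[1]
\State Set $v_t\gets1$ for $t\in I$, and maintain $V=\sum_{t\in I}v_t^2\bar x_t\bar x_t^\top+\nu_0^2\operatorname{diag}(1,\dots,1,0)$
\While{some $t\in I$ has $v_t^2\,\bar x_t^\top V^{-1}\bar x_t>\tau$}
\State $v_t\gets v_t/2$
\EndWhile
\State Set $z_t\gets(\tau V)^{-1/2}\bar x_t$ and $n\gets\lceil C\log T\rceil$
\State Draw $\Pi\in\R^{n\times(d+1)}$ with i.i.d.\ $\mathcal N(0,\frac1{2n})$ entries until $\frac12|z_t|\le|\Pi z_t|\le|z_t|$ for all $t\in I$
\State \Return the affine map $H(x)=\Pi(\tau V)^{-1/2}\bar x$ \Comment{time $t$ gets weight $\lambda(H(x_t))$}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Screened Huber regression for $QA$}\label{alg:main}
\begin{algorithmic}[1]
\State $H_1\gets\textsc{Weights}([T])$
\State Find an affine $\ell:\R^d\to\R^d$ minimizing $\sum_t\lambda(H_1(x_t))\,\|x_{t+1}-\ell(x_t)\|_1$; set $\hat w_t\gets x_{t+1}-\ell(x_t)$
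\State Pick $s\in\{1+\frac{j}{T+1}:0\le j\le T\}$ with no $|H_1(x_t)|$ in $(s,s+\frac1{T+1}]$; set $U\gets\{t:|H_1(x_t)|\le s\}$
\State With $R_1=8T^2R$, pick $\varrho\in\{3jR_1:1\le j\le T+1\}$ with no $|\hat w_t|$ in $[\varrho-R_1,\varrho+R_1]$
\State $I\gets\{t\in U:|\hat w_t|\le\varrho\}$; stop and report failure if $|I|<T/2$
\State $H_2\gets\textsc{Weights}(I)$ and $\omega_t\gets\lambda(H_2(x_t))$
\State \Return $\widehat\Theta$, where $(\widehat\Theta,\hat\theta)$ minimizes $\sum_{t\in I}\omega_t\,h\big((Qx_{t+1}-\Theta x_t)/c-\theta\big)$ to within $1/T$
\end{algorithmic}
\end{algorithm}

In lines 3 and 4 of Algorithm~\ref{alg:main} there are $T$ numbers and $T+1$ disjoint intervals, so a choice exists. The algorithm solves $d$ linear programs and one second-order cone program. Its other steps take an expected number of arithmetic operations polynomial in $T$, $d$ and $\log(2+\max_t|x_t|/\nu_0)$, by Lemma~\ref{lem:weights}. The last quantity is the number of digits needed to write down a coordinate of the trajectory.

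\begin{proposition}[Screening]\label{prop:screen}
Let Assumption~\ref{as:exc} hold and $T\ge C\beta^{-1}(k\cE+d\log(1/\delta))$. With probability at least $1-\delta/2$, Algorithm~\ref{alg:main} does not report failure, and the following hold with $J:=\{t\in I:|H_1(x_t)|\le1,\ |H_2(x_t)|\le1\}$.
\begin{enumerate}
\item[(a)] $I=\{t\in U:|w_t|\le\varrho\}$.
\item[(b)] Every affine $\ell:\R^d\to\R$ satisfies $|\ell(x_t)|\ge\nu|\nabla\ell|/2$ for at least $\beta T/32$ times $t\in J$.
\item[(c)] Every affine $\ell:\R^d\to\R$ satisfies $\max_{t\in I}\omega_t^2\ell(x_t)^2\le80\tau\sum_{t\in I}\omega_t^2\ell(x_t)^2$.
\end{enumerate}
\end{proposition}

\section{Theory: Why the Tails Do Not Matter}\label{sec:theory}

\subsection{Two properties of clipping}

\begin{lemma}[Clipped residuals]\label{lem:ray}
Let $\zeta\in\R^q$ be a bounded random vector with $\Prob(|\zeta|>\varepsilon)\le2\varepsilon$, where $\varepsilon=1/(80\sqrt q)$. There is $b\in\R^q$ such that $\xi=\zeta-b$ satisfies $\E\psi(\xi)=0$, satisfies \eqref{eq:ray} for every $r\in\R^q$, and has
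\[
\|\E\,\psi(\xi)\psi(\xi)^\top\|\le9\,\|\E\,\psi(\zeta)\psi(\zeta)^\top\|.
\]
\end{lemma}

Writing a clipped mean as a positive multiple of the signal, with a remainder measured relative to the multiplier, is due to \citet[Lemma~1]{gaponov2026}, who assume a finite variance. Lemma~\ref{lem:ray} is a quantile version in which recentering makes the remainder vanish at $r=0$. The multiplier is a scalar, common to all coordinates, and this is what lets us bound an operator norm.

\begin{lemma}[Entropy without a range]\label{lem:cover}
Let $\mathcal Z\subset\R^D$ be contained in $T$ balls of radius $B$ with arbitrary centers, and let $\eta\in(0,1)$. The class $\{\psi\circ\ell:\ \ell:\R^D\to\R^n\text{ affine},\ \|\nabla\ell\|\le\Lambda\}$ can be partitioned into at most
\[
\exp\Big(CnD\log\frac{2nT(1+\Lambda B)}{\eta}\Big)
\]
parts, each of diameter at most $\eta$ in the supremum norm on $\mathcal Z$.
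\end{lemma}

Once we condition on the shocks larger than $\varrho$, each $x_t$ lies in a fixed ball of radius $TK\varrho$. Those shocks and $x_0$ affect only the centers of the balls, which do not appear in the bound.

\subsection{Rates of identification}

The first estimator takes the set $I$ from Algorithm~\ref{alg:main} and returns any $\widehat A$ that minimizes, to within $1$,
\begin{equation}\label{eq:depth}
\mathcal D(A'):=\sup_{|u|=1}\ \inf_{\theta\in\R}\ \sup_{\ell\text{ affine},\ |\nabla\ell|\le1/\nu_0}\ \Big|\sum_{t\in I}\psi(\ell(x_t))\,\psi\Big(\frac{\ip{u}{x_{t+1}-A'x_t}}{c}-\theta\Big)\Big|.
\end{equation}
This is a smoothed form of regression depth \citep{rousseeuw1999,gao2020}. We do not claim that it can be minimized efficiently.

\begin{theorem}\label{thm:stat}
Let Assumption~\ref{as:exc} hold, let $R$ be a shock level, and let $c$ be a clipping radius for $u^\top$ for every unit vector $u$. If $T\ge C\beta^{-2}(k\cE+d\log(1/\delta))$, then with probability at least $1-\delta$,
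\[
\|\widehat A-A\|\le\frac{C\,c}{\beta\nu}\sqrt{\frac{\cE}{T}} .
\]
\end{theorem}

Here $c$ and $\nu$ are both one-dimensional scales, so their ratio contains no hidden factor of $d$. Algorithm~\ref{alg:main} itself has the following guarantee.

\begin{theorem}\label{thm:eff}
Let Assumption~\ref{as:exc} hold, let $R$ be a shock level, and let $c$ be a clipping radius for $Q\in\R^{q\times d}$. If $T\ge C\beta^{-1}(k+q^2d)\cE$, then with probability at least $1-\delta$,
\[
\|\widehat\Theta-QA\|\le\frac C\nu\Big(\sigma\sqrt{\frac{\cE}{\beta T}}+c\,q^{3/2}d^{1/2}\,\frac{\cE}{\beta T}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:rates}
With valid inputs, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] \emph{Rows.} Under the assumptions on $w$, $R$ and $c$ in Theorem~\ref{thm:stat}, and for $T\ge C\beta^{-1}(k+d)\cE$, Algorithm~\ref{alg:main} estimates all rows of $A$ with Euclidean error at most $C(c/\nu)\sqrt{\cE/(\beta T)}$.
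\item[(ii)] \emph{Finite variance.} Let Assumption~\ref{as:exc} hold and $\operatorname{Cov}(w)\preceq\sigma_0^2I_d$. For $T\ge C\beta^{-1}(k+d^{13/2})\cE$, Algorithm~\ref{alg:main} has operator-norm error at most $C(\sigma_0/\nu)\sqrt{\cE/(\beta T)}$.
\item[(iii)] \emph{Arbitrary noise.} Fix $A$ of spectral radius at most one and any noise law not supported on an affine hyperplane. For $\delta=T^{-2}$, Algorithm~\ref{alg:main} has error $\mathcal O(T^{-1/2}\log T)$ as $T\to\infty$.
\item[(iv)] \emph{Fast rates.} Let $A$ be orthogonal and $\E e^{i\ip vw}=e^{-|v|^p}$ with $0<p\le2$. Put $\cE_0=d\log^2T+\log(1/\delta)$. If $T\ge C_p(\cE_0+d\log(1/\delta))$, then $\|\widehat A-A\|\le C_p(\cE_0/T)^{1/2+1/p}$.
\end{enumerate}
\end{corollary}

\paragraph{Proof sketch.}
Under the first weights, a $\beta/(Cd)$ fraction of arbitrary errors cannot move an $\ell_1$ fit by more than $\mathrm{poly}(T)R$ on $U$. A threshold placed in a gap of the fitted residuals therefore classifies the true shocks exactly. Conditionally on the shocks above this threshold, the remaining noise is i.i.d., and the intercept absorbs the bias caused by truncation and asymmetry. The set $U$ and the weights depend on the future, but Lemma~\ref{lem:cover} makes the martingale bounds uniform over them. Lemma~\ref{lem:ray} and Proposition~\ref{prop:screen}(b) then supply the drift toward the true matrix. Appendices~\ref{app:prereq}--\ref{app:rates} contain the complete proofs.

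\subsection{Comparison with existing guarantees}\label{sec:comparison}

Table~\ref{tab:comparison} lists the assumptions of earlier finite-time bounds. For standard Gaussian noise, let $\Gamma_k=\sum_{j<k}A^j(A^j)^\top$. We may take $\nu^2=\lambda_{\min}(\Gamma_k)$ and constant $c$ and $\beta$. Theorem~\ref{thm:stat} then gives $\sqrt{\cE/(T\lambda_{\min}(\Gamma_k))}$. This is the bound of \citet[Theorem~2.1]{simchowitz2018}, with $\cE$ in place of their $d\log(d/\delta)+\log\det(\Gamma_T\Gamma_k^{-1})$.

Their Theorem~2.3 is a lower bound for Gaussian noise. For $d\ge2$ and small $\epsilon$ and $\delta$, it shows that estimating matrices of the form $A=O/2$, with $O$ orthogonal, to error $\epsilon$ with confidence $1-\delta$ requires $T=\Omega((d+\log(1/\delta))/\epsilon^2)$. So in the worst case over systems with $M\le\mathrm{poly}(T)$, the dependence of Theorem~\ref{thm:stat} on $d$, $T$ and $\delta$ is optimal up to the factor $\log^2T$ that multiplies $d$.

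\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}lXXl@{}}
\toprule
\textbf{Work}&\textbf{Tails}&\textbf{Dynamics}&\textbf{Trajectories}\\
\midrule
\citet{simchowitz2018}&Gaussian&marginally stable&one\\
\citet{sarkar2019}&sub-Gaussian&includes regular explosive systems&one\\
\citet{wang2023}&more than two moments&stationary and mixing&one\\
\citet{kanakeri2025}&four moments&restarted&many\\
\citet{yang2026}&more than two moments&exponentially stable&one\\
\textbf{This work}&\textbf{arbitrary}&marginally stable&one\\
\bottomrule
\end{tabularx}
\caption{Assumptions of finite-time guarantees for estimating $A$.}\label{tab:comparison}
\end{table}

\section{Related Work}

\paragraph{Autoregression with infinite variance.}
The asymptotic theory is classical. \citet{davis1992} study M-estimators for stationary autoregressions in the domain of attraction of a stable law. \citet{knight1989} treats the scalar random walk, where M-estimators have the exponent $1/2+1/p$ of Corollary~\ref{cor:rates}(iv). \citet{ling2005} weights each equation by a function of the past. These results fix the model and let $T\to\infty$.

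\paragraph{Robust regression.}
Clipping both residuals and covariates is the basis of bounded-influence regression \citep{huber1964,krasker1982}. Our analysis of the $\ell_1$ fit is the usual null-space argument for decoding by linear programming \citep{candes2005}. Our lower bound on the excitation of the states follows the block small-ball method of \citet{simchowitz2018}. What is new is the treatment of weights that depend on the entire trajectory when the range of that trajectory is unbounded.

\section{Conclusion and Limitations}

A marginally stable linear system can be identified from one trajectory at the Gaussian rate, up to logarithms, whatever the tails of its noise. Some questions remain. The estimator of Theorem~\ref{thm:stat} is not known to be efficient. Our efficient operator-norm bound needs a much longer burn-in, and it uses the clipped covariance, which can exceed the one-dimensional scale. Both theorems require $T\gtrsim d\log(1/\delta)$ and valid inputs $\beta$, $c$, $R$ and $\nu_0$. They also assume that the state is observed, and they say nothing when $K$ is exponential in $T$.

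\appendix

\section{Prerequisites}\label{app:prereq}

The map $\psi$ is the Euclidean projection onto the unit ball, so it is odd and $1$-Lipschitz.

\subsection{Proof of Lemma~\ref{lem:ray}}

Let $b$ minimize the convex, coercive and differentiable function $b\mapsto\E h(\zeta-b)$. Then $\E\psi(\xi)=0$, and
\[
|\psi(b)|=|\E\psi(\zeta-b)-\psi(-b)|\le\E\min\{|\zeta|,2\}\le5\varepsilon<1 .
\]
Hence $|b|\le5\varepsilon$ and $\Prob(|\xi|>6\varepsilon)\le2\varepsilon$. Put $e(r)=\E\psi(\xi-r)+\psi(r)$.

If $|r|>1/2$, then $|e(r)|\le\E\min\{|\xi|,2\}\le10\varepsilon\le20\varepsilon|\psi(r)|$. If $|r|\le1/2$, then $e(r)=\E[\psi(\xi-r)-\psi(\xi)+r]$. The integrand vanishes when $|\xi|\le6\varepsilon$, and its norm is always at most $2|r|$. So $|e(r)|\le4\varepsilon|r|$. Since $20\varepsilon=1/(4\sqrt q)$, this proves \eqref{eq:ray}.

Finally, let $s^2=\|\E\psi(\zeta)\psi(\zeta)^\top\|$. Taking $r=-b$ in \eqref{eq:ray} gives $|\E\psi(\zeta)-b|\le|b|/4$, so $|b|\le2|\E\psi(\zeta)|\le2s$. For every unit vector $u$ it follows that $(\E\ip u{\psi(\xi)}^2)^{1/2}\le s+|b|\le3s$. \qed

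\subsection{Proof of Lemma~\ref{lem:cover}}

Let $m_t$ be the centers, and put $S=32(1+\Lambda B)/\eta$. For all $z,e\in\R^n$ with $|e|\le\Lambda B$,
\begin{equation}\label{eq:far}
|\psi(z+e)-\psi(\clip_S(z)+e)|\le\eta/8 .
\end{equation}
Indeed, the two terms agree if $|z|\le S$. Otherwise both are unit vectors within $2\Lambda B/S$ of $z/|z|$.

\emph{Linear parts.} By the volume bound, the ball $\{\|\nabla\ell\|\le\Lambda\}$ splits into at most $(1+16\Lambda B/\eta)^{nD}$ parts of diameter at most $\eta/(4B)$.

\emph{Values at the centers.} Let $\ell_1,\dots,\ell_n$ be the coordinates of $\ell$, let $\ell_0\equiv S$, and put $N=\lceil8S\sqrt{n+1}/\eta\rceil$. Record the sign, in $\{-,0,+\}$, of
\[
\ell_i(m_t)-\tfrac jN\,\ell_{i'}(m_t)\qquad\text{for all }t,\quad 0\le i,i'\le n,\quad j\in\{-N,\dots,N\}.
\]
These are $N'=T(n+1)^2(2N+1)$ affine functions of the $D'=n(D+1)$ coefficients of $\ell$. An arrangement of $N'$ hyperplanes in $\R^{D'}$ has at most $\sum_{i\le D'}2^i\binom{N'}i\le(2N'+1)^{D'}$ faces, so there are at most this many records.

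For each $t$, the record determines which coordinates of $(S,\ell(m_t))$ are largest in absolute value, and their signs. It therefore determines each coordinate of
\[
(z_0,z):=(S,\ell(m_t))/\|(S,\ell(m_t))\|_\infty
\]
to within $1/N$. We have $\clip_S(\ell(m_t))=Sz/\max\{z_0,|z|\}$. The denominator is at least $1$, so this expression is $2S$-Lipschitz in $(z_0,z)$. Thus the record determines $\clip_S(\ell(m_t))$ to within $\eta/4$.

Suppose that $\ell$ and $\ell'$ have the same record, and that their linear parts lie in the same part. By \eqref{eq:far}, for $|y|\le B$,
\[
|\psi(\ell(m_t+y))-\psi(\ell'(m_t+y))|\le2\cdot\tfrac\eta8+\tfrac\eta4+\tfrac\eta4\le\eta .
\]
Multiplying the two counts proves the lemma. \qed

\subsection{Conditioning on the large shocks}\label{app:cond}

Fix a deterministic $\varrho\in[R,48T^3R]$. This range contains every threshold that Algorithm~\ref{alg:main} can select. Let $O_\varrho=\{t:|w_t|>\varrho\}$, and condition on $O_\varrho$ and $(w_t)_{t\in O_\varrho}$. The remaining $w_t$ are then independent with law $P$, the law of $w$ given $|w|\le\varrho$. Moreover,
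\[
x_t=m_t+\sum_{s<t,\ s\notin O_\varrho}A^{t-1-s}w_s ,
\]
where $m_t$ is now fixed and $|x_t-m_t|\le TK\varrho$. Let
\[
\mathcal Z=\{(x,w):\ \min_t|x-m_t|\le TK\varrho,\ |w|\le\varrho\}.
\]
This set lies in $T$ balls in $\R^{2d}$ of radius $B=2TK\varrho$. For a class $\mathcal F$ of functions on $\mathcal Z$, let $\mathcal H(\mathcal F)$ be the logarithm of the least number of parts of diameter at most $T^{-2}$ into which it can be partitioned.

Put $\Lambda=2/\nu_0+1/c$, so that $\Lambda B\le CM^4$. Lemma~\ref{lem:cover} with $\eta=1/(CT^3)$, together with a net of the sphere, gives the following rule.

\emph{Entropy rule.} Suppose each member of $\mathcal F$ is obtained from a unit vector in $\R^q$, $q\le d$, and from $\mathcal O(1)$ maps $\psi\circ\ell$ with $\|\nabla\ell\|\le\Lambda$, by a fixed formula that is $CT$-Lipschitz in these arguments. If the maps have total output dimension $n\le CT$, then
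\begin{equation}\label{eq:rule}
\mathcal H(\mathcal F)\le Cnd\log M .
\end{equation}

Write $Pf(x)=\int f(x,w)\,P(dw)$. The next lemma is a uniform form of the inequality of \citet{freedman1975}.

\begin{lemma}\label{lem:mart}
Let $0<\kappa\le T$, and suppose $|f|\le1/(2\kappa)$ on $\mathcal Z$ for all $f\in\mathcal F$. With conditional probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies
\[
\sum_{t\notin O_\varrho}\big(f(x_t,w_t)-Pf(x_t)\big)\le2\kappa\sum_{t\notin O_\varrho}P(f^2)(x_t)+\frac{\mathcal H(\mathcal F)+\log(1/\delta')+3}{\kappa}.
\]
\end{lemma}

\begin{proof}
For fixed $f$, the inequality $e^z\le1+z+z^2$ for $z\le1$ shows that $\exp(\kappa\sum(f-Pf)-\kappa^2\sum P(f^2))$ is a supermartingale. Apply Markov's inequality to one representative of each part, and take a union bound. Replacing a representative by another member $f$ of its part changes the left side by at most $2/T\le2/\kappa$. The variance term of the representative is at most $2\kappa\sum P(f^2)+2\kappa T^{-3}$, and $2\kappa T^{-3}\le1/\kappa$.
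\end{proof}

\section{Screening}\label{app:screen}

\subsection{Useful lemmas}

\begin{lemma}[Weights]\label{lem:weights}
Algorithm~\ref{alg:weights} performs $\mathcal O(T\log(T+\max_t|x_t|/\nu_0))$ halvings and an expected $\mathcal O(1)$ draws. Its output satisfies $|H(x_t)|\le1$ for all but $\beta T/128$ times $t\in I$. With $\omega_t=\lambda(H(x_t))$, every affine $\ell:\R^d\to\R$ satisfies
\begin{equation}\label{eq:lev}
\max_{t\in I}\omega_t^2\ell(x_t)^2\le16\tau\Big(\sum_{t\in I}\omega_t^2\ell(x_t)^2+\nu_0^2|\nabla\ell|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
The leverages $v_t^2\bar x_t^\top V^{-1}\bar x_t$ sum to at most $d+1$. Since $V$ only decreases, an index that has ever been halved has leverage above $\tau/4$ from then on. So at every stage at most $4(d+1)/\tau\le\beta T/128$ indices have been halved.

In particular, some index $t'$ has $v_{t'}=1$. By Cauchy--Schwarz,
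\[
\ell(x_t)^2\le(1+|x_t-x_{t'}|^2/\nu_0^2)\,(\ell(x_{t'})^2+\nu_0^2|\nabla\ell|^2).
\]
The leverage of $t$ is therefore at most $v_t^2(1+|x_t-x_{t'}|^2/\nu_0^2)$. As $\tau\ge1/T$, this bounds the number of halvings. Each draw of $\Pi$ succeeds with probability at least $1/2$, by the $\chi^2$ tail bound and a union bound.

At termination, $v_t\le1$ and $v_t|z_t|\le1$, so $v_t\le\omega_t$. If $t$ was never halved, then $|H(x_t)|\le|z_t|\le1$ and $\omega_t=v_t=1$. Otherwise $v_t|z_t|>1/2$, and $\omega_t\le2/|z_t|\le4v_t$. The stopping rule and Cauchy--Schwarz give \eqref{eq:lev} with weights $v_t$ and constant $\tau$. The claim follows from $v_t\le\omega_t\le4v_t$.
\end{proof}

\begin{lemma}[Excitation]\label{lem:exc}
Under the hypotheses of Proposition~\ref{prop:screen}, the following two statements hold together with probability at least $1-\delta/2$. First, $|O_R|\le2^{-19}\beta T/(d+k)$. Second, every affine $\ell:\R^d\to\R$ satisfies $|\ell(x_t)|\ge\nu|\nabla\ell|/2$ for at least $\beta T/16$ times $t\in[T]$.
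\end{lemma}

\begin{proof}
Let $p_R=\Prob(|w|>R)$. Since $\E e^{|O_R|}\le e^{2p_RT}$, we have $|O_R|\le2p_RT+\log(4/\delta)$ with probability at least $1-\delta/4$. This gives the first statement.

Condition on the shocks above $R$, for an outcome at which the first statement holds. Call $t\in[T]$ \emph{clean} if $t\ge k$ and none of $t-k,\dots,t-1$ lies in $O_R$. At least $T-k-k|O_R|\ge T/2$ times are clean.

Fix $\ell$ with $|\nabla\ell|=1/\nu$. We have $x_t=A^kx_{t-k}+\sum_{j<k}A^jw_{t-1-j}$. For clean $t$, Assumption~\ref{as:exc} therefore gives
\[
\Prob\big(|\ell(x_t)|\ge1\,\big|\,w_0,\dots,w_{t-k-1}\big)\ge\beta-kp_R\ge\beta/2 .
\]
Let $N_i$ count the clean times congruent to $i$ modulo $k$, and let $Y_i$ count those among them with $|\ell(x_t)|\ge1$. Successive conditioning gives $\E e^{-Y_i}\le e^{-\beta N_i/4}$. By H\"older's inequality, $\E e^{-\sum_iY_i/k}\le e^{-\beta T/(8k)}$. Hence $\sum_iY_i\ge\beta T/16$ except with probability $e^{-\beta T/(16k)}$.

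By Lemma~\ref{lem:cover}, the class $\{\psi\circ\ell:|\nabla\ell|=1/\nu\}$ splits into at most $e^{C\cE}$ parts of diameter at most $1/2$. The preceding bound holds for one representative $\ell'$ of each part, except with probability $\delta/4$. If $|\ell'(x_t)|\ge1$, then $|\ell(x_t)|\ge1/2$ for every $\ell$ in the same part. Scaling gives the second statement, which is trivial when $\nabla\ell=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:screen}}

We argue deterministically on the event of Lemma~\ref{lem:exc}. Put $\omega_t'=\lambda(H_1(x_t))$. At most $\beta T/128$ of these weights differ from $1$. So for every affine $\ell$, some $t$ has $\omega_t'=1$ and $|\ell(x_t)|\ge\nu_0|\nabla\ell|/2$. Writing $a_t=\omega_t'\ell(x_t)$, we get from \eqref{eq:lev} that
\begin{equation}\label{eq:sens}
\|a\|_\infty^2\le80\tau\|a\|_2^2,\qquad\text{and hence}\qquad\|a\|_\infty\le80\tau\|a\|_1 .
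\end{equation}

Apply this to the difference between the $i$th coordinate of the fit in line 2 and the map $x\mapsto(Ax)_i$. Optimality of the fit gives $\sum_t|\omega_t'w_{t,i}-a_t|\le\sum_t|\omega_t'w_{t,i}|$. Therefore
\[
\sum_{t\notin O_R}(|a_t|-2R)\le\sum_{t\in O_R}|a_t|\le80\tau|O_R|\,\|a\|_1\le\tfrac14\|a\|_1 .
\]
The left side is at least $\frac34\|a\|_1-2TR$, so $\|a\|_1\le4TR$. On $U$ we have $\omega_t'\ge1/2$, and thus $|\hat w_t-w_t|\le8\sqrt d\,TR\le R_1$. No $|\hat w_t|$ lies within $R_1$ of $\varrho$, which proves (a).

Since $\varrho\ge R$, the set $I$ contains every $t\notin O_R$ with $|H_1(x_t)|\le1$. In particular $|I|\ge T/2$. Also
\[
T-|J|\le2\cdot\beta T/128+|O_R|\le\beta T/32,
\]
so Lemma~\ref{lem:exc} gives (b). Finally, $\omega_t=1$ on $J$, so (c) follows from (b) and \eqref{eq:lev}, as in \eqref{eq:sens}. \qed

\subsection{Two consequences}\label{app:conseq}

First, apply (b) to $\ip u\ell$ for each unit vector $u$. This shows that any vector-valued affine map with $|\ell(x_t)|\le1$ on $J$ has $\|\nabla\ell\|\le2/\nu$. In particular, this holds for $H_1$ and $H_2$.

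Second, let $\phi_s$ equal $1$ on $[0,s]$, equal $0$ on $[s+\frac1{T+1},\infty)$, and be linear in between. By the choice of $s$,
\begin{equation}\label{eq:chi}
\mathbf 1\{t\in U\}=\chi(x_t),\qquad\text{where }\chi(x):=\phi_s\big(2|\psi(H_1(x)/2)|\big).
\end{equation}
By (a), a sum over $I$ is thus a sum over $t\notin O_\varrho$ with the factor $\chi(x_t)$.

In the function classes below, $\chi$ ranges over \emph{all} functions of the form \eqref{eq:chi}, and $H_1,H_2$ range over \emph{all} affine maps with $\lceil C\log T\rceil$ outputs and linear part of norm at most $2/\nu$. The classes therefore do not depend on the choices made by the algorithm. The $T+1$ values of $s$ add only $\log(T+1)$ to \eqref{eq:rule}.

\section{Proofs of the Main Theorems}\label{app:main}

In each proof we apply Lemma~\ref{lem:mart} to at most two classes, for each of the $T+1$ possible thresholds, with $\delta'=\delta/(4(T+1))$. We intersect these events with the event of Proposition~\ref{prop:screen}. The intersection has probability at least $1-\delta$, and on it we may use the threshold $\varrho$ that the algorithm selects. Note that $P$ is at most twice the law of $w$, because $\Prob(|w|\le\varrho)\ge1/2$.

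\subsection{Proof of Theorem~\ref{thm:stat}}

Consider the functions
\[
f(x,w)=\chi(x)\,\psi(\ell(x))\,\psi\big(\ip uw/c-r(x)\big),
\]
where $|u|=1$, and $\ell$ and $r$ are scalar affine maps with linear parts of norm at most $1/\nu_0$. The last factor is a clipped affine function of $(x,w)$. So \eqref{eq:rule} applies with $n=\mathcal O(\log T)$ and gives entropy at most $C\cE$. The class is bounded by $1$ and closed under negation. Lemma~\ref{lem:mart} with $\kappa=\sqrt{\cE/T}$ shows that, for a universal $C_0$ and all such $f$,
\begin{equation}\label{eq:unif}
\Big|\sum_{t\notin O_\varrho}\big(f(x_t,w_t)-Pf(x_t)\big)\Big|\le C_0\sqrt{T\cE}.
\end{equation}

For each $u$, Lemma~\ref{lem:ray} with $q=1$ gives $\theta_u$ such that $\xi^u=\ip uw/c-\theta_u$ satisfies \eqref{eq:ray} under $P$. Taking $r\equiv\theta_u$ makes $Pf=0$. Hence $\mathcal D(A)\le C_0\sqrt{T\cE}$, and $\mathcal D(\widehat A)\le C_0\sqrt{T\cE}+1$.

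Let $\gamma\in(0,1]$, and suppose that $\|\widehat A-A\|>\gamma c/\nu$. Let $u$ be a top left singular vector of $\widehat A-A$, and let $\theta$ attain the infimum in \eqref{eq:depth} for $\widehat A$ and $u$ to within $1$. Write
\[
\ip u{(\widehat A-A)x}/c+\theta-\theta_u=\gamma'\ell(x),\qquad\text{with }|\nabla\ell|=1/\nu\text{ and }\gamma'>\gamma .
\]
Put $\ell_t=\ell(x_t)$. The product $\psi(\ell_t)\psi(\xi_t^u-\gamma\ell_t)$ is nonincreasing in $\gamma$. Using this fact, then \eqref{eq:unif} and \eqref{eq:ray}, we obtain
\begin{align*}
-C_0\sqrt{T\cE}-2&\le\sum_{t\in I}\psi(\ell_t)\psi(\xi^u_t-\gamma'\ell_t)\le\sum_{t\in I}\psi(\ell_t)\psi(\xi^u_t-\gamma\ell_t)\\
&\le-\frac34\sum_{t\in I}\psi(\ell_t)\psi(\gamma\ell_t)+C_0\sqrt{T\cE}.
\end{align*}
Every term of the last sum is nonnegative. By Proposition~\ref{prop:screen}(b), at least $\beta T/32$ of them are at least $\gamma/4$. Hence $\gamma\le C'\beta^{-1}\sqrt{\cE/T}$ for a universal $C'$. The value $\gamma=2C'\beta^{-1}\sqrt{\cE/T}$ is at most $1$ by the condition on $T$, and it violates this inequality. For that value we must have $\|\widehat A-A\|\le\gamma c/\nu$. \qed

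\subsection{Proof of Theorem~\ref{thm:eff}}

\paragraph{Notation.}
Apply Lemma~\ref{lem:ray} under $P$ to $\zeta=(Qw-\mu)/c$. The resulting $\xi=\xi(w)$ satisfies \eqref{eq:ray}, and $\|P\,\psi(\xi)\psi(\xi)^\top\|\le18\sigma^2/c^2$. Parametrize $(\Theta,\theta)$ by the affine error map
\[
r(x)=(\Theta-QA)x/c+\theta-\mu/c-b .
\]
With $r_t=r(x_t)$ and $\xi_t=\xi(w_t)$, the objective of Algorithm~\ref{alg:main} is $F(r)=\sum_{t\in I}\omega_th(\xi_t-r_t)$. The output $\hat r$ satisfies $F(\hat r)\le\inf F+1/T$. Define
\[
G(r)=\sum_{t\in I}\omega_t\lambda(r_t)\,r_tr_t^\top,\qquad S_u(r)=\sum_{t\in I}\omega_t\ip u{r_t}\ip u{\psi(\xi_t-r_t)},
\]
and
\[
\alpha=\max\Big\{\frac{\sigma^2}{c^2q},\ C_1\tau q^2\cE\Big\},
\]
where the universal constant $C_1\ge1$ is chosen in Step 2. The condition on $T$ gives $1/T\le\alpha\le1$.

Call $r$ \emph{local} if $\omega_t|r_t|\le\alpha$ for all $t\in I$. A local $r$ satisfies $\omega_t\le\lambda(r_t)$ on $I$, and $\|\nabla r\|\le2/\nu$ by Appendix~\ref{app:conseq}.

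\paragraph{Step 1: a uniform bound on the score.}
We claim that, for all local $r$ and all unit vectors $u$, with $G=G(r)$,
\begin{equation}\label{eq:score}
S_u(r)\le-\frac34\,u^\top Gu+\frac14\sqrt{u^\top Gu\cdot\frac{\tr G}q}+C_2\,\alpha q\cE ,
\end{equation}
where $C_2$ is universal and does not depend on $C_1$.

We first express the coefficients of $S_u$ through clipped affine maps. The function $\Phi(g,z)=g/\max\{1,|z|\}$ is $3$-Lipschitz on the ball of radius $2$. If $|\Phi(g,z)|\le1$, then
\[
\Phi(\clip_2(g,z))=\Phi(g,z).
\]
To see this, suppose $|(g,z)|>2$. Then $|z|>1$ and $|g|\le|z|$. The second component still has norm at least $\sqrt2$ after clipping, so the ratio is unchanged.

For scalar affine maps $g$ with $|\nabla g|\le2/\nu$, set
\[
a(x)=\chi(x)\,\clip_\alpha\Big(\Phi\big(\clip_2(g(x),H_2(x))\big)\Big).
\]
Consider the two classes
\[
f_1(x,w)=a(x)\ip u{\psi(\xi(w))},\qquad f_2(x,w)=a(x)\ip u{\psi(\xi(w)-r(x))-\psi(\xi(w))},
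\]
where $\chi$, $g$, $H_2$, $u$ and $r$ vary freely, subject to $\|\nabla r\|\le2/\nu$. The map $\psi\circ\xi$ is fixed. By \eqref{eq:rule}, the first class has entropy at most $C\cE$, and the second at most $Cq\cE$. Also $|f_1|\le\alpha$ and $|f_2|\le2\alpha$. We apply Lemma~\ref{lem:mart} to them with $\kappa=1/(288\alpha q)$ and $\kappa=1/(64\alpha)$, respectively.

Now fix a local $r$. Take $g=\ip ur$, and take the $\chi$ and $H_2$ produced by the algorithm. For $t\notin O_\varrho$, we have $a(x_t)=\omega_t\ip u{r_t}$ if $t\in I$, and $a(x_t)=0$ otherwise. Thus $S_u(r)=\sum_{t\notin O_\varrho}(f_1+f_2)(x_t,w_t)$. For $t\in I$,
\begin{align*}
P(f_1^2)(x_t)&\le18(\sigma/c)^2\,\omega_t^2\ip u{r_t}^2\le18\alpha q\,\omega_t\lambda(r_t)\ip u{r_t}^2,\\
P(f_2^2)(x_t)&\le\min\{|r_t|^2,4\}\,\omega_t^2\ip u{r_t}^2\le4\alpha\,\omega_t\lambda(r_t)\ip u{r_t}^2 .
\end{align*}
The last inequality follows from $\omega_t|r_t|\le\alpha$, separately for $|r_t|\le1$ and $|r_t|>1$. Each of the two variance terms in Lemma~\ref{lem:mart} is therefore at most $u^\top Gu/8$, and
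\[
S_u(r)\le\sum_{t\in I}\omega_t\ip u{r_t}\ip u{P\psi(\xi-r_t)}+\frac14u^\top Gu+C_2\alpha q\cE .
\]
By \eqref{eq:ray} and Cauchy--Schwarz, the sum on the right is at most
\[
-u^\top Gu+\frac1{4\sqrt q}\sum_{t\in I}\omega_t\lambda(r_t)|\ip u{r_t}|\,|r_t|\le-u^\top Gu+\frac14\sqrt{u^\top Gu\cdot\frac{\tr G}q}.
\]
This proves \eqref{eq:score}.

\paragraph{Step 2: the output is local.}
Suppose that $\hat r$ is not local. Choose $\gamma\in(0,1/2)$ so that $r=\gamma\hat r$ has $\max_{t\in I}\omega_t|r_t|=\alpha/2$. Let $e_1,\dots,e_q$ be the standard basis. By convexity,
\[
\frac1T\ge F(\hat r)-F(r)\ge-\frac{1-\gamma}\gamma\sum_{i=1}^qS_{e_i}(r),
\]
so $\sum_iS_{e_i}(r)\ge-1/T$. Summing \eqref{eq:score} over the basis and using Cauchy--Schwarz gives
\[
\sum_iS_{e_i}(r)\le-\tfrac12\tr G(r)+C_2\alpha q^2\cE .
\]
Hence $\tr G(r)\le2(C_2+1)\alpha q^2\cE$. Apply Proposition~\ref{prop:screen}(c) to each coordinate of $r$, and use $\omega_t\le\lambda(r_t)$:
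\[
\frac{\alpha^2}4\le80\tau\sum_{t\in I}\omega_t^2|r_t|^2\le80\tau\tr G(r)\le160(C_2+1)\,\tau\alpha q^2\cE .
\]
For $C_1=641(C_2+1)$, this contradicts the definition of $\alpha$.

\paragraph{Step 3: the operator norm.}
Let $u$ be a top eigenvector of $G(\hat r)$, and put $r=\hat r-\frac12uu^\top\hat r$. Then $|r_t|\le|\hat r_t|$, so $r$ is local. Since $\hat r-r=uu^\top r$, convexity gives $S_u(r)\ge F(r)-F(\hat r)\ge-1/T$.

The factor $\lambda(z)$ is nonincreasing in $|z|$, and $\lambda(z)|z|^2$ is nondecreasing. Therefore
\[
u^\top G(r)u\ge\tfrac14\|G(\hat r)\|,\qquad \tr G(r)\le\tr G(\hat r)\le q\|G(\hat r)\|\le4q\,u^\top G(r)u .
\]
Now \eqref{eq:score} gives $S_u(r)\le-\frac14u^\top G(r)u+C_2\alpha q\cE$. It follows that
\[
\|G(\hat r)\|\le16(C_2+1)\,\alpha q\cE .
\]
On $J$ we have $\omega_t=\lambda(\hat r_t)=1$. Applying Proposition~\ref{prop:screen}(b) to $\ip v{\hat r}$ for every unit vector $v$ yields
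\[
\|G(\hat r)\|\ge\frac{\beta T\nu^2}{128\,c^2}\,\|\widehat\Theta-QA\|^2 .
\]
Combine the last two displays, and substitute $c^2\alpha q=\max\{\sigma^2,\,1024\,C_1c^2q^3d\,\cE/(\beta T)\}$. \qed

\section{Rates}\label{app:rates}

We prove the four parts of Corollary~\ref{cor:rates}.

\emph{(i)} Apply Theorem~\ref{thm:eff} with $Q=e_i^\top$ and failure probability $\delta/d$, for each $i$. This changes $\cE$ by at most a constant factor. We have $\sigma\le c$. Since $\beta T\ge d\cE$, the second term in the parentheses is also at most $c\sqrt{\cE/(\beta T)}$.

\emph{(ii)} Take $Q=I_d$ and $\mu=\E w$. By Chebyshev's inequality, $c=80^{3/2}d^{5/4}\sigma_0$ is a clipping radius. Clipping multiplies $w-\mu$ by a scalar in $(0,1]$, so $\sigma\le\sigma_0$. The second term in the parentheses is $C\sigma_0d^{13/4}\cE/(\beta T)$. This is at most $C\sigma_0\sqrt{\cE/(\beta T)}$ when $\beta T\ge d^{13/2}\cE$.

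\emph{(iii)} Choose affinely independent points $y_0,\dots,y_d$ in the support of $w$, and let $4\nu>0$ be the minimal width of their convex hull. For every unit vector $v$ and every $a$, some $y_i$ has $|\ip v{y_i}-a|\ge2\nu$. So Assumption~\ref{as:exc} holds with $k=1$ and $\beta=\min_i\Prob(|w-y_i|\le\nu)>0$. The numbers $R$ and $c$ can be chosen independently of $T$. The Jordan form of $A$ gives $K=\mathcal O(T^{d-1})$. Hence $\cE=\mathcal O(\log^2T)$, and Theorem~\ref{thm:eff} with $Q=I_d$ applies for all large $T$.

\emph{(iv)} The sum $\sum_{j<k}A^jw_j$ has the law of $k^{1/p}w$. All unit projections of $w$ have the same law, which has full support. Thus Assumption~\ref{as:exc} holds for every $k$ with $\nu=k^{1/p}$ and a constant $\beta=\beta_p$, and $c$ can be taken to depend only on $p$. Each coordinate satisfies $\Prob(|w_i|>y)\le C_py^{-p}$. By a union bound, $R=C_pT^{1/2+2/p}$ is a shock level for all $d,k\le T$. With $\nu_0=1$ and $K=1$, the quantity $\cE$ is within a factor $C_p$ of $\cE_0$. Apply Theorem~\ref{thm:stat} with $k=\lfloor\beta^2T/(2C\cE)\rfloor\ge1$. \qed

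\end{document}
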